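\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{No-regret Dynamics and Mixed Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask when potential based no-regret dynamics with sampled actions can make the players' day-to-day mixed actions converge to a mixed equilibrium. Consider a regular equilibrium of a bimatrix game in which each player uses at least three actions. Convergence has positive probability, for some potentials tailored to the game and some initial history, if and only if the game restricted to the supports is \emph{not} a rescaled zero-sum game. It can then be obtained with probability close to one after all long histories whose average lies in an open set. In Shapley's game it can be obtained with positive probability from the first period, with regrets that vanish at an arbitrarily slow polynomial rate.
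\end{abstract}

\section{Introduction}

\emph{Potential based no-regret dynamics} describe players who measure their regrets by a convex function and randomize in proportion to its gradient \citep{HM01}. Regret matching \citep{HM00} is the best known example. \citet{VZ} proved that in bimatrix games, for a large class $\mathcal R$ of these dynamics, the limit set of the empirical frequencies is almost surely internally chain transitive for continuous fictitious play.

Every Nash equilibrium is such a set, and experience with other learning processes suggests two ways of sharpening this conclusion. First, sampling noise should exclude unstable equilibria, such as that of Shapley's game \citep{Shapley} or the saddle points of a potential game.\footnote{See \citet{Pemantle} for stochastic approximation and \citet{BH} for stochastic fictitious play. \citet{Jafari} report that no-regret learning cycles in Shapley's game.} Second, even when averages converge, the mixed actions used from day to day should not settle at an equilibrium in which both players randomize.\footnote{For regularized learning, see \citet{Flokas} and \citet{Giannou}.}

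We show that both statements are false for class $\mathcal R$. For regular equilibria in which each player uses at least three actions, we find exactly when the second one fails. Such an equilibrium is, with positive probability after some history, the limit of day-to-day play under some dynamics in $\mathcal R$ if and only if the game on its support is not a rescaled zero-sum game. The convergence is robust: it has probability close to one after every long enough history whose average lies in a certain open set. In almost every game, this applies to all equilibria with supports of size three or more, whatever their index or stability.

The criterion reverses a familiar one. Under perturbed best-reply dynamics, rescaled zero-sum games are the games whose mixed equilibria are always stable, and the mixed equilibria of potential games are always unstable \citep{HH}. The reason for the reversal is that a player in class $\mathcal R$ uses only actions that she regrets. To keep using a whole support in spite of the noise, both players must keep accumulating regret, and a zero-sum game does not allow this. In our construction they accumulate it by small synchronized oscillations around the equilibrium. This also gives a lower bound: in Shapley's game, no polynomial rate of decay of the regrets is common to all dynamics in $\mathcal R$.

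The closest earlier work is that of \citet{MPS}. They prove that with sampled actions, in $2\times2$ competitive games, mean-based monotonic strategies with optimal regret cannot make day-to-day play converge almost surely. On the positive side, \citet[Proposition 9]{Lin} give a game in which sampled regret matching stays, with positive probability, at an equilibrium where one player is pure and the other mixes two actions with tied payoffs. Unstable equilibria are also known to be stabilized by suitable payoff perturbations in some games \citep{EF}, and by auxiliary state variables \citep{SA,TS}. Here a player's only state is her vector of average regrets, and her strategy has no regret against any opponent. As in \citep{TS}, however, the rule is chosen with knowledge of the game. The idea of building a convex function from prescribed supporting half-spaces is borrowed from revealed preference theory \citep{Afriat} and from counterexamples in convex optimization \citep{DLS,BP}.

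Section \ref{sec:prelim} recalls the model. Section \ref{sec:main} states the results and discusses their consequences and limits. The constructions are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $(A_i,u_i)_{i=1,2}$ be a bimatrix game and $A=A_1\times A_2$. Payoffs are extended bilinearly. For $z\in\Delta(A)$ with marginals $z_1,z_2$, the regret of player $i$ for action $j$ is $R_{i,j}(z)=u_i(j,z_{-i})-u_i(z)$. Write $R_i=(R_{i,j})_{j\in A_i}$ and $R=(R_1,R_2)$. These maps are linear. For a mixed profile $q=(q_1,q_2)$ we abbreviate $R(q_1\otimes q_2)$ to $R(q)$. Note that $q_i\cdot R_i(q)=0$.

In period $t$ the players draw the profile $a(t)$ from $q_1(t)\otimes q_2(t)$. The average play is $z(t)=\frac1t\sum_{s\le t}a(s)$. We put $R_i(t)=R_i(z(t))$, $R_i(0)=0$ and $R_{i,\max}(t)=\max_jR_{i,j}(t)$. A \emph{potential} is a twice differentiable convex function $P_i:\R^{A_i}\to\R$ such that
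\begin{description}
\item[(R1)] $P_i\ge0$, and $P_i=0$ on $\R^{A_i}_-$;
\item[(R2)] $\nabla P_i\ge0$, and $\nabla P_i(x)\cdot x>0$ for $x\notin\R^{A_i}_-$;
\item[(R3)] $\nabla_jP_i(x)=0$ whenever $x\notin\R^{A_i}_-$ and $x_j\le0$.
\end{description}
A dynamics in the class $\mathcal R$ of \citep{VZ} is given by two potentials and two default actions. If $R_{i,\max}(t)>0$, then $q_i(t+1)$ is proportional to $\nabla P_i(R_i(t))$. Otherwise player $i$ takes her default action.

Fix a Nash equilibrium $x^*$ with supports $S_1,S_2$, and let $S=S_1\times S_2$. Let $T_i$ be the space of vectors in $\R^{A_i}$ that are supported on $S_i$ and sum to zero. Denote by $M_i$ the restriction of the bilinear form $u_i$ to $T_1\times T_2$. If $M_2=cM_1$, the game on $S$ is a \emph{rescaled zero-sum game} when $c<0$ and a \emph{weighted potential game} when $c>0$. The equilibrium is \emph{quasi-strict} if all pure best replies to it belong to the supports. It is \emph{regular} if, in addition, $|S_1|=|S_2|$ and both forms $M_i$ are nondegenerate.

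The vector $r_i^*=R_i(x^*)$ is nonpositive and vanishes on $S_i$. For $v\in T_1\times T_2$,
\begin{equation}\label{eq:id}
R_i(x^*+v)=r_i^*+B_iv_{-i}-M_i(v_1,v_2)\one,
\end{equation}
where $(B_iv_{-i})_j=u_i(j-x_i^*,v_{-i})$ and $\one=(1,\dots,1)$. Here $x_i^*\cdot B_iv_{-i}=0$ and $v_i\cdot B_iv_{-i}=M_i(v_1,v_2)$.

We write $f\asymp g$ if $f/g$ is eventually bounded between two positive constants. A dynamics \emph{learns $x^*$ with exponent $\beta>0$} if there is a nonempty relatively open set $U\subset\Delta(A)$ with the following property. For every $\pi>0$ there is $t_*$ such that, after every history of length $t_0\ge t_*$ with $z(t_0)\in U$, with probability at least $1-\pi$,
\begin{equation}\label{eq:goal}
\|q(t)-x^*\|=O(t^{-\beta/2}),\quad z(t)\to x_1^*\otimes x_2^*,\quad R_{i,\max}(t)\asymp t^{-\beta}\ \ (i=1,2).
\end{equation}
The quantifiers are modeled on those of the eventually attracting sets of \citep{VZ}, but $U$ need not be a neighborhood of the equilibrium.

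\section{Day-to-day play and mixed equilibria}\label{sec:main}

\subsection{The zero-sum obstruction}

\begin{prop}\label{prop:zs}
Let $x^*$ be quasi-strict, with $M_2=cM_1\ne0$ and $c<0$. Under every dynamics in $\mathcal R$ and after every history, the event $q(t)\to x^*$ has probability zero.
\end{prop}

\begin{proof}
We argue on this event, neglecting null sets. By the strong law for martingale differences, $z(t)\to x_1^*\otimes x_2^*$, so the regrets outside $S_i$ are eventually negative. Since $M_1\ne0$, both supports have at least two elements. Hence the default rule eventually ceases to apply. By (R3), from some period on all regrets on $S_i$ are positive and $a(t)\in S$.

For $a\in S$, identity \eqref{eq:id} gives $x_i^*\cdot R_i(a)=-M_i(a_1-x_1^*,a_2-x_2^*)$. Thus
\[
|c|\,x_1^*\cdot tR_1(t)+x_2^*\cdot tR_2(t)
\]
is eventually constant. Its terms being positive, each $tR_{i,j}(t)$ with $j\in S_i$ is bounded.

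On the other hand, $M_1\ne0$ implies $R_{1,j}(a)>0$ for some $a\in S$ and $j\in S_1$. The conditional probability of $a$ tends to a positive limit. By L\'evy's conditional Borel--Cantelli lemma and induction on $n$, for each $n$ there are infinitely many runs of $n$ consecutive plays of $a$. So $tR_{1,j}(t)$ is unbounded, a contradiction.
\end{proof}

\subsection{Equilibria that can be learned}

\begin{thm}\label{thm:main}
Let $x^*$ be a Nash equilibrium of a bimatrix game. Assume that either
\begin{description}
\item[(a)] $M_1$ and $M_2$ are linearly independent, and $0<\beta\le1/20$; or
\item[(b)] $M_2=cM_1$ with $c>0$, $M_1$ has rank at least two, and $\beta=2/11$.
\end{description}
Then there are $C^2$ potentials, depending on the game, $x^*$ and $\beta$, such that for any default actions the dynamics learns $x^*$ with exponent $\beta$. They can be chosen so that $\nabla_jP_i(x)>0$ whenever $x_j>0$, and so that $U$ contains a point $z^0\in\Delta(S)$ with $R_{i,j}(z^0)>0$ for both $i$ and all $j\in S_i$.
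\end{thm}

Here is the idea. If the players simply sampled from $x^*$, their cumulative regrets on the supports would be centered random walks, and (R3) would soon forbid one of the equilibrium actions. By \eqref{eq:id}, oscillations $v(t)$ of size $t^{-\beta/2}$ and mean zero, along which both forms $M_i$ are negative on average, produce cumulative regrets of order $t^{1-\beta}$. This dominates the noise.

Two things remain to be done. First, the oscillations must come from a convex potential. This is possible if the average regret for each \emph{mixed} action, once it has been used, never returns to the level it then had. Second, the noise must not be amplified too much, although the number of oscillations between $t$ and $2t$ tends to infinity. In case (a) we use a polygonal cycle, and a nearly conserved determinant controls the errors (Appendix A.2). In case (b) we use a circular motion and a Lyapunov function (Appendix A.3).

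\begin{cor}\label{cor:iff}
Let $x^*$ be a regular equilibrium with $|S_1|=|S_2|\ge3$. The following are equivalent:
\begin{description}
\item[(i)] under some dynamics in $\mathcal R$ and after some history, $q(t)\to x^*$ with positive probability;
\item[(ii)] some dynamics in $\mathcal R$ learns $x^*$ with some exponent $\beta>0$;
\item[(iii)] the game on $S$ is not a rescaled zero-sum game.
\end{description}
\end{cor}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{prop:zs}. Both forms have rank $|S_1|-1\ge2$, so under (iii) one of the two cases of Theorem \ref{thm:main} applies.
\end{proof}

The set $U$ is small, but it can be reached from many histories. Let $\bar u=\max_{i,a}|u_i(a)|$.

\begin{cor}\label{cor:reach}
Under the dynamics of Theorem \ref{thm:main}, \eqref{eq:goal} has positive probability after any history with $tR_{i,j}(t)>4|A|\bar u$ for both $i$ and all $j\in S_i$.
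\end{cor}

\begin{proof}
Continue the history as follows. At the $n$-th new step, choose a profile $a$ that has been used fewer than $nz^0_a$ times in the preceding new steps. No count then exceeds $nz_a^0+1$, so the vector of counts stays within $\ell^1$-distance $2|A|$ of $nz^0$. Since $|R_{i,j}(a)|\le2\bar u$, all regrets on the supports remain positive. Every finite part of this continuation therefore has positive probability. Its average tends to $z^0\in U$.
\end{proof}

\subsection{Consequences and comments}

\begin{figure}[!htb]
\[
\begin{array}{c|ccc}
&A&B&C\\\hline
A&0,0&1,0&0,1\\
B&0,1&0,0&1,0\\
C&1,0&0,1&0,0
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
&A&B&C\\\hline
A&0,0&1,1&1,1\\
B&1,1&0,0&1,1\\
C&1,1&1,1&0,0
\end{array}
\]
\caption{Shapley's game and a congestion game.}\label{fig}
\end{figure}

\noindent\textbf{(a)} In Shapley's game (Fig.~\ref{fig}, left) the only equilibrium is uniform. The pair $(M_1,M_2)$ equals $(-1,-1)$ at $(A-B,A-B)$ and $(1,-2)$ at $(A-B,A-C)$, so Theorem \ref{thm:main}(a) applies. Let $A$ be the default action of both players. After the first period, the repeated cycle $(A,A),(C,C),(B,B)$ uses only actions with positive regret, and it drives all cumulative regrets to infinity. By Corollary \ref{cor:reach}, \eqref{eq:goal} has positive probability \emph{from the empty history}. According to \citep[Section 3.4(e)]{VZ}, the limit set in this game is either the equilibrium or the Shapley polygon. The first alternative cannot be removed.

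\medskip\noindent\textbf{(b)} In the identical interest game on the right of Fig.~\ref{fig}, Theorem \ref{thm:main}(b) applies to the uniform equilibrium, and the same cycle is available. With positive probability from the empty history, play converges to this saddle point and average payoffs converge to $2/3$, whereas every pure equilibrium pays $1$. So convergence to equilibrium in potential games \citep{HM03,VZ} cannot be sharpened, for class $\mathcal R$, to convergence to local maxima of the game's potential.

\medskip\noindent\textbf{(c)} In almost every bimatrix game all equilibria are regular \citep{Harsanyi}. Moreover, for each of the finitely many pairs of supports of size at least three, linear dependence of $M_1$ and $M_2$ is a condition of measure zero. Hence in almost every game Theorem \ref{thm:main}(a) applies to every equilibrium with such supports.

\medskip\noindent\textbf{(d)} The maximal regret is $O(1/t)$ under continuous fictitious play \citep{VZ}, and its expectation is $O(t^{-1/2})$ under regret matching. By (a), in one fixed $3\times3$ game and for every $\beta\in(0,1/20]$, some dynamics in $\mathcal R$ gives both players regrets of exact order $t^{-\beta}$ with positive probability. So no power of $t$ bounds the decay of the regrets throughout the class, even when both players follow rules of the class and play converges.

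\medskip\noindent\textbf{(e)} The potentials are designed for a given game and equilibrium. Theorem \ref{thm:main} thus limits what can be proved for the whole class $\mathcal R$; it does not concern regret matching itself. Among regular mixed equilibria, one case is left open. If both supports have two elements, then $M_2=cM_1$ has rank one. Proposition \ref{prop:zs} settles $c<0$, but we do not know the answer for $c>0$, as in a $2\times2$ coordination game.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

From now on $c$ and $C$ denote positive constants that may change from line to line. They and the constants implicit in $O(\cdot)$ may depend on the game, $x^*$, $\beta$ and the auxiliary functions fixed below. They do not depend on the point of the reference path at which play starts, or on $t_0$.

\subsection{Common tools}

\paragraph{Noise.} Given a history of length $t_0$, define for real $t\ge t_0$
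\[
V(t)=R\big(q(\lfloor t\rfloor+1)\big),\qquad X(t)=\frac1t\Big(t_0R(z(t_0))+\int_{t_0}^tV(s)\,ds\Big).
\]
Then
\begin{equation}\label{eq:ode}
\frac{dX}{d\log t}=V-X.
\end{equation}
By Azuma's inequality, some coordinate of $\sum_{t_0<s\le t}(a(s)-q_1(s)\otimes q_2(s))$ exceeds $t^{0.51}$ in absolute value with probability at most $2|A|\exp(-t^{0.02}/2)$. This is summable. So with probability tending to one as $t_0\to\infty$, uniformly in the history, it never happens. In that case
\begin{equation}\label{eq:noise}
\|R(z(\lfloor t\rfloor))-X(t)\|\le Ct^{-0.49}\qquad\text{for all }t\ge t_0,
\end{equation}
and $q(t)\to x^*$ implies $z(t)\to x_1^*\otimes x_2^*$. We work on this event. The rest of the proof is deterministic.

\paragraph{Potentials.} Let $E(r)=\exp(-r^{-10})$ for $r>0$ and $E(r)=0$ otherwise. Call $x\in\R^{A_i}$ \emph{balanced} if $0<\max_{S_i}x_j\le\frac32\min_{S_i}x_j$.

\begin{lem}\label{lem:pot}
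Let $\sigma$ range over a half-line $[\sigma_0,\infty)$, $\sigma_0\ge1$, or over its integer points, in which case integrals are sums. Let $q^\sigma\in\Delta(S_i)$, let $h_\sigma\in[c\sigma^{-2},C]$, and let $F_\sigma$ be a convex $C^2$ function vanishing on $(-\infty,3h_\sigma/4]$, all measurable in $\sigma$. Assume that on each bounded set $F_\sigma,F_\sigma',F_\sigma''$ are $O(\sigma^{-n})$ for every $n$. Then there is a $C^2$ potential $P_i$ such that $\nabla_jP_i(x)>0$ if and only if $x_j>0$, and such that at every balanced $x$
\begin{equation}\label{eq:grad}
\nabla P_i(x)=(E(x_j))_{j\in A_i}+\int F_\sigma'(q^\sigma\cdot x)\,q^\sigma\,d\sigma .
\end{equation}
\end{lem}

\begin{proof}
Take a smooth convex $\psi$ that is constant on $(-\infty,0]$ and equals the identity on $[1/2,\infty)$. Then $r\le\psi(r)\le\max(r,1/2)$. Put
\[
\phi_\sigma(x)=h_\sigma\sum_jq_j^\sigma\psi(x_j/h_\sigma),\qquad
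P_i(x)=\sum_j\int_0^{x_j}E+\int F_\sigma(\phi_\sigma(x))\,d\sigma .
\]
This function is convex, nondecreasing and $C^2$. On $\R_-^{A_i}$ we have $\phi_\sigma\le h_\sigma/2$, which gives (R1). The assertion on the sign of $\nabla_jP_i$ is clear, and it gives (R2) and (R3).

Let $x$ be balanced. If $\min_{S_i}x_j\ge h_\sigma/2$, then $\phi_\sigma(x)=q^\sigma\cdot x$ and $\nabla\phi_\sigma(x)=q^\sigma$. Otherwise $q^\sigma\cdot x\le\phi_\sigma(x)\le3h_\sigma/4$, and $F'_\sigma$ vanishes at both arguments. This proves \eqref{eq:grad}.
\end{proof}

\paragraph{Reference paths.} We shall choose $L>2$ and profiles $\hat q(\theta)\in x^*+T_1\times T_2$, $\theta\ge2$, that tend to $x^*$. The \emph{phase} $\theta$ corresponds to a time of order $\theta^L$. For a function $f$ write $\bar f(\theta)=\theta^{-L}\int_2^\theta f(r)\,d(r^L)$, and put
\[
\hat z=x_1^*\otimes x_2^*+\overline{\hat q_1\otimes\hat q_2-x_1^*\otimes x_2^*},\qquad \xi=R(\hat z).
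\]
For large $\theta$ we have $\hat q_i(\theta)\in\Delta(S_i)$ and $\hat z(\theta)\in\Delta(S)$. Moreover,
\begin{equation}\label{eq:ref}
\xi'(\theta)=\frac L\theta\big(R(\hat q(\theta))-\xi(\theta)\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Write $M=(M_1,M_2)$. Possibly after exchanging the players, there is $v^p\in T_2$ such that $M(\cdot,v^p):T_1\to\R^2$ is onto. Indeed, by independence some vectors $M(v,w)$ and $M(v',w')$ are linearly independent. If the claim failed for both players, then $M(v,w')$ and $M(v',w)$ would be parallel to both vectors, hence zero. But then $v^p=w+w'$ would do.

Choose $v^g,v^k\in T_1$ with $M(v^g,v^p)=(1,0)$ and $M(v^k,v^p)=(0,1)$. For scalars $g,k,p$ we then have
\[
M(gv^g+kv^k,\,pv^p)=(gp,\,kp).
\]

\paragraph{The cycle.} Step functions are taken right-continuous. For two of them, let
\[
I_{f,v}(\sigma,\tau)=\int_\sigma^\tau(f(\sigma)-f(r))v(r)\,dr .
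\]

\begin{lem}\label{lem:cycle}
For every $\eta>0$ there are $1$-periodic step functions $g,k,p$ of mean zero such that:
\begin{description}
\item[(i)] $p$ and $k$ never vanish, $g$ and $p$ have no common jump point, and every jump point of $k$ is one of $g$;
\item[(ii)] each jump of $g$ has the sign of $p$ at that point, and each jump of $p$ has the sign of $k$;
\item[(iii)] $\int_0^1gp=\int_0^1kp=-1$;
\item[(iv)] $I_{g,p}(\sigma,\tau)$ and $I_{p,k}(\sigma,\tau)$ are at most $(1+\eta)(\tau-\sigma)$ for all $\sigma\le\tau$.
\end{description}
\end{lem}

\begin{proof}
Let $v$ be a nonvanishing $1$-periodic step function of mean zero with two sign changes per period, and let $y$ be a primitive of $v$. Take $N$ odd. Choose levels $y^1<\dots<y^N$ that cut the range of $y$ into $N+1$ bands, each occupied for a time $1/(N+1)$ per period. For small $\delta>0$, let $\omega_j$ switch to $1$ when $y$ rises through $y^j+\delta$, and to $0$ when $y$ falls through $y^j-\delta$. Put
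\[
f=\frac1{2\delta N}\sum_{j=1}^N\Big(\omega_j-\frac12\Big).
\]
The jumps of $f$ have the sign of $v$. Since $\int_0^1\omega_jv=-2\delta$, we have $\int_0^1fv=-1$.

Suppose $\omega_j(\sigma)=0$. Each spell with $\omega_j=1$, possibly cut off at $\tau$, contributes at most $2\delta$ to $I_{\omega_j,v}(\sigma,\tau)$. Its contribution is positive only if $y$ completes an excursion above $y^j+\delta$ within $[\sigma,\tau]$. Such an excursion spends a time $1/(N+1)-O(\delta)$ in the band just above $y^j$. If $\omega_j(\sigma)=1$, the same holds with the band just below $y^j$. As $\omega_1\ge\dots\ge\omega_N$, different indices $j$ are charged to different bands. Therefore
\[
I_{f,v}(\sigma,\tau)\le\frac{\tau-\sigma}{N\big(1/(N+1)-O(\delta)\big)}\le(1+\eta/2)(\tau-\sigma)
\]
for $N$ large and then $\delta$ small. All this remains true if the levels are moved by at most $\delta$.

Let $k=1$ on $[0,1/2)$ and $k=-1$ on $[1/2,1)$. Apply the construction to $v=k$ and call the result $p$. By symmetry $p(\theta+1/2)=-p(\theta)$. Since $N$ is odd, $p$ never vanishes and changes sign twice per period. It is continuous at the jump points of $k$, and the jumps of $-k$ have the sign of $p$.

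Now apply the construction to $v=p$, moving the levels so that the resulting $f$ has no jump point in common with $p$ or $k$. Let $g$ be $(f-\epsilon k)/(1-\epsilon)$ minus its mean. Then (i)--(iii) hold. So does (iv) for small $\epsilon>0$, because $I_{-k,p}(\sigma,\tau)\le2\max|p|\,(\tau-\sigma)$.
\end{proof}

Put $L=1/\beta\ge20$ and $\kappa=L/(L-1)$. Apply Lemma \ref{lem:cycle} with $\eta=1/L$, so that $1+\eta<\kappa$. The \emph{switching phases} of player 1 are the jump points of $g$, and those of player 2 are the jump points of $p$. Let $[\theta]_i$ be the last switching phase of player $i$ not exceeding $\theta$. Define
\[
(\hat g,\hat k)(\theta)=\frac{(g,k)(\theta)}{\sqrt{[\theta]_1}},\quad
\hat p(\theta)=\frac{p(\theta)}{\sqrt{[\theta]_2}},\quad
\hat q=x^*+(\hat gv^g+\hat kv^k,\ \hat pv^p).
\]
Suppose $f(\theta)=\theta^{-\alpha}(f_0(\theta)+O(1/\theta))$, where $\alpha\in\{1/2,1\}$ and $f_0$ is a periodic step function of mean $\mu$. Integration by parts gives $\bar f(\theta)=\frac{\mu L}{L-\alpha}\theta^{-\alpha}+O(\theta^{-\alpha-1})$. With \eqref{eq:id} and (iii), this yields
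\begin{equation}\label{eq:asym}
\xi_i(\theta)=r_i^*+\frac\kappa\theta\one+O(\theta^{-3/2}),\qquad
\hat q_i(\sigma)\cdot\xi_i(\theta)=\frac\kappa\theta+O(\sigma^{-2})\quad(\sigma\le\theta).
\end{equation}

Let $\sigma$ be a large switching phase of player $i$, and let $H(\theta)=\hat q_i(\sigma-)\cdot\xi_i(\theta)$ be her regret for the mixed action she abandons at $\sigma$. We claim that
\begin{equation}\label{eq:record}
H(\theta)\le H(\sigma)-c\sigma^{-2}\min(\theta-\sigma,1)\qquad(\theta\ge\sigma).
\end{equation}
By \eqref{eq:asym}, this holds for $\theta-\sigma\ge D$ if $D$ is a large constant. For $\theta-\sigma\le D$ and $i=1$, equations \eqref{eq:id}, \eqref{eq:ref} and \eqref{eq:asym} give
\[
H'(\theta)=L\sigma^{-2}\big[(g(\sigma-)-g(\theta))p(\theta)-\kappa+O(1/\sigma)\big].
\]
Integrate, and use (iv) and $1+\eta<\kappa$. For $i=2$, replace $(g,p)$ by $(p,k)$.

\paragraph{The potentials.} Fix $i$. List her positive switching phases as $\sigma_1<\sigma_2<\cdots$, and let $q^n$ be her action on $[\sigma_n,\sigma_{n+1})$. Put
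\[
\ell(\theta)=\int_\theta^\infty\hat q_i(r)\cdot\xi_i(r)\,\frac{L\,dr}{r},\quad
\ell_n=\ell(\sigma_n),\quad
\lambda_n(x)=\ell_n+q^n\cdot(x-\xi_i(\sigma_n)).
\]
Then $\ell(\theta)=L\kappa/\theta+O(\theta^{-2})$ and $-\ell'\asymp\theta^{-2}$. By \eqref{eq:ref}, $\lambda_n(\xi_i(\theta))=\ell(\theta)$ on $[\sigma_n,\sigma_{n+1}]$.

Take smooth nondecreasing functions $\chi_1,\chi_2$ with $\chi_1=0$ on $(-\infty,-2]$, $\chi_1=1$ on $[-1,\infty)$, $\chi_2(r)=r$ for $r\le1$, and $\chi_2(r)\le\min(r,2)$. Define
\[
w_n(\lambda)=\chi_1\big(n^3(\lambda-\ell_{n+1})\big)\,E\big(\ell_n+n^{-3}\chi_2(n^3(\lambda-\ell_n))\big).
\]
This function is nondecreasing. It vanishes below $\ell_{n+1}-2n^{-3}$ and equals $E$ on $[\ell_{n+1}-n^{-3},\ell_n+n^{-3}]$. It never exceeds $E(\min(\lambda,\ell_n+2n^{-3}))$.

Define $F_n$ by $F_n(-\infty)=0$ and $F_n'(q^n\cdot x)=w_n(\lambda_n(x))$. By \eqref{eq:asym}, $F_n$ vanishes below $\kappa/\sigma_n+O(n^{-2})$. So Lemma \ref{lem:pot} applies with $h_n=1/\sigma_n$ and $n\ge n_0$, for a large fixed $n_0$. This defines $P_i$.

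\paragraph{Play near the reference path.} List the positive switching phases of both players as $\theta_1<\theta_2<\cdots$. Their gaps are bounded above and below. Put $\xi^m=\xi(\theta_m)$ and $V^m=R(\hat q(\theta_m))$. By \eqref{eq:ref}, between $\theta_m$ and $\theta_{m+1}$ the path $\xi$ moves straight towards $V^m$, and
\begin{equation}\label{eq:W}
W^m:=\theta_m^L(V^m-\xi^m)=\theta_{m+1}^L(V^m-\xi^{m+1}).
\end{equation}
Consider the linear forms
\[
y_0(X)=v^k\cdot X_1,\qquad y_1(X)=v^g\cdot X_1,\qquad y_2(X)=v^p\cdot X_2 .
\]
At $R(\hat q)$ their values are $0,\hat p,\hat k$. At $\xi(\theta)$ the first is zero and the others are $O(\theta^{-3/2})$.

If player $i$ switches at $\theta_m$, let $\nu_m(X)$ be $(\hat q_i(\theta_m)-\hat q_i(\theta_m-))\cdot X_i$ divided by the absolute jump of $\hat g$ (if $i=1$) or of $\hat p$ (if $i=2$). That jump is of order $m^{-1/2}$. Thus $\nu_m=\pm y_1+O(1)y_0$ or $\nu_m=\pm y_2$. By (i) and (ii),
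\begin{equation}\label{eq:trans}
\nu_m(V^{m-1})=\nu_m(V^m)\asymp m^{-1/2}.
\end{equation}

\begin{lem}\label{lem:local}
Let $m$ be large and $t\ge m^L$. Suppose that $X(t)$ is within $m^{-4}$ of the segment $[\xi^m,\xi^{m+1}]$ and that $\nu_m(X(t)-\xi^m)\ge m^{-9}$. Then $q(\lfloor t\rfloor+1)$ is within $O(e^{-cm})$ of the segment $[\hat q(\theta_m),\hat q(\theta_{m+1})]$. If also $\nu_{m+1}(X(t)-\xi^{m+1})\le-(m+1)^{-9}$, it is within $O(e^{-cm})$ of $\hat q(\theta_m)$.
\end{lem}

\begin{proof}
Fix $i$, and let $[\theta_m,\theta_{m+1}]\subset[\sigma_n,\sigma_{n+1}]$, so that $n\asymp m$. By \eqref{eq:noise}, $x=R_i(\lfloor t\rfloor)$ is within $O(m^{-9.8})$ of $X_i(t)$. So it is within $O(m^{-4})$ of some $\xi_i(\theta)$ with $\theta\in[\theta_m,\theta_{m+1}]$. It is balanced, and $\lambda:=\lambda_n(x)=\ell(\theta)+O(n^{-4})$. The weight of $q^n$ in \eqref{eq:grad} is therefore $E(\lambda)$.

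Call a term negligible if it is $O(e^{-cn})E(\lambda)$. Since $\lambda\asymp1/n$, the number $E(\lambda-n^{-10})$ is negligible. So are the terms $E(x_j)$, as $x_j\le\lambda/2$.

If $\sigma_{l+1}<\theta_m$, then \eqref{eq:record} gives $\lambda_l(x)\le\ell_{l+1}-cl^{-2}$, so $q^l$ has weight zero. If $\sigma_l>\theta_{m+1}$, its weight is at most $E(\ell_l+2l^{-3})$. These arguments start at least $cn^{-2}$ below $\lambda$ and decrease by at least $cl^{-2}$ at each step. The bounds thus decrease at least geometrically, and their sum is negligible.

There remain $q^{n-1}$, if $\sigma_n=\theta_m$, and $q^{n+1}$, if $\sigma_{n+1}=\theta_{m+1}$. In the first case
\[
\lambda_n(x)-\lambda_{n-1}(x)=(q^n-q^{n-1})\cdot(x-\xi_i^m)\ge cm^{-9.5}\ge n^{-10},
\]
so the weight of $q^{n-1}$ is negligible. The same computation applies to $q^{n+1}$ under the additional hypothesis.
\end{proof}

\paragraph{One passage.} Let $r_m=(\theta_m/\theta_{m+1})^L$, and let $\Pi_m$ be the projection onto $\ker\nu_{m+1}$ along $W^m$. By \eqref{eq:trans}, $\|\Pi_m\|=O(1)$. Suppose that at some time $t_m$
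\begin{equation}\label{eq:ind}
X(t_m)=\xi^m+\delta_m,\quad\|\delta_m\|\le m^{-5},\quad\nu_m(\delta_m)\ge m^{-9},\quad t_m\ge m^L.
\end{equation}
Let $t_{m+1}$ be the first later time at which $\nu_{m+1}(X-\xi^{m+1})=(m+1)^{-9}$, and let $\delta_{m+1}=X(t_{m+1})-\xi^{m+1}$. We claim that Lemma \ref{lem:local} applies throughout $[t_m,t_{m+1}]$, and that
\begin{equation}\label{eq:step}
\delta_{m+1}=r_m\Pi_m\delta_m+O(m^{-9}),\qquad t_m/t_{m+1}=r_m(1+O(m^{-4})).
\end{equation}

Consider first the stage before $\nu_{m+1}(X-\xi^{m+1})$ reaches $-(m+1)^{-9}$. As long as the lemma applies, $V=V^m+O(e^{-cm})$. So $\nu_m(X)$ increases, and \eqref{eq:ode} gives, with $r=t_m/t$,
\[
X(t)=\xi^{m+1}+r\delta_m+(r_m-r)(V^m-\xi^m)+O(e^{-cm}).
\]
By \eqref{eq:trans}, this stage ends at $r=r_m+O(m^{-4.5})$. Until then $X$ is within $O(m^{-5})$ of the segment, so the lemma continues to apply. At the end of the stage,
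\[
X-\xi^{m+1}=r\Pi_m\delta_m+O(m^{-9})=r_m\Pi_m\delta_m+O(m^{-9}).
\]

In the remaining stage $V$ is within $O(e^{-cm})$ of $[V^m,V^{m+1}]$, because only one player switches at $\theta_{m+1}$. Thus $\|V-X\|\le Cm^{-1/2}$ and $\nu_{m+1}(V-X)\ge cm^{-1/2}$. This stage moves $X$ by $O(m^{-9})$ and $\log t$ by $O(m^{-8.5})$. The hypotheses of the lemma persist, since $\nu_m(\xi^{m+1}-\xi^m)\asymp m^{-3/2}$. This proves \eqref{eq:step}.

\begin{lem}\label{lem:prod}
For all large $l$ and all $m>l$, $\|\Pi_{m-1}\cdots\Pi_l\|\le Cm^2$.
\end{lem}

\begin{proof}
Let $\|D^l\|=1$ and $D^{j+1}=\Pi_jD^j$. Put
\[
\Omega(D,W)=y_1(D)y_2(W)-y_2(D)y_1(W).
\]
We have $y_0(W^j)=0$ and $|y_1(W^j)|\asymp|y_2(W^j)|\asymp\|W^j\|\asymp j^{L-1/2}$. Since $D^{j+1}-D^j$ is parallel to $W^j$, the value $y_0(D^j)$ is constant, and $\Omega(D^{j+1},W^j)=\Omega(D^j,W^j)$.

For $j>l$ we have $\nu_j(D^j)=0$, and $W^j-W^{j-1}=\theta_j^L(V^j-V^{j-1})$ by \eqref{eq:W}. If player 2 switches at $\theta_j$, then $y_2$ vanishes at both $D^j$ and $W^j-W^{j-1}$. If player 1 switches, then $y_1(D^j)=O(1)$ and $y_1(W^j-W^{j-1})=0$. In either case $\Omega(D^j,W^j-W^{j-1})=O(j^{L-1/2})$. Summing gives $\Omega(D^j,W^j)=O(j^{L+1/2})$.

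One of $y_1(D^j),y_2(D^j)$ is $O(1)$, so the other is $O(j)$. Finally, $\|D^{j+1}-D^j\|\le C|y_1(D^{j+1}-D^j)|=O(j)$. Summing again proves the lemma.
\end{proof}

\paragraph{Conclusion.} For a large $m_0$, let
\[
U=\{z\in\Delta(A):\ \|R(z)-\xi^{m_0}\|<m_0^{-8},\ \ \nu_{m_0}(R(z)-\xi^{m_0})>m_0^{-9}\}.
\]
This open set contains $z^0=\hat z(\theta)$ for a suitable $\theta$ slightly above $\theta_{m_0}$. Start with $z(t_0)\in U$ and $t_{m_0}=t_0$. If \eqref{eq:ind} holds up to $m-1$, then \eqref{eq:step} and Lemma \ref{lem:prod} give
\[
\|\delta_m\|\le Cm^2\Big[\Big(\frac{m_0}m\Big)^Lm_0^{-8}+\sum_{l=m_0+1}^m\Big(\frac lm\Big)^Ll^{-9}\Big]\le Cm^{-6}
\]
and $ct_0(m/m_0)^L\le t_m\le Ct_0(m/m_0)^L$. Choose $m_0$ large and then $t_0$ large. By induction, \eqref{eq:ind} holds for all $m\ge m_0$.

On $[t_m,t_{m+1}]$, Lemma \ref{lem:local} and \eqref{eq:asym} give $\|q-x^*\|=O(m^{-1/2})$ and $R_{i,\max}\asymp1/m$. Since $m\asymp t^\beta$, this is \eqref{eq:goal}.\qed

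\subsection{Proof of Theorem \ref{thm:main}(b)}

Multiplying $u_2$ by a positive constant only rescales the argument of $P_2$, so assume $M_1=M_2$. Identify $\R^2$ with $\C$, with imaginary unit $\iota$ and real inner product $\ip\cdot\cdot$. As the rank is at least two, there are real-linear maps $J_i:\C\to T_i$ with $M_1(J_1p_1,J_2p_2)=-\ip{p_1}{p_2}$.

For $x\in\R^{A_i}$ define $\rho_i(x)\in\R$, $Y_i(x)\in\C$ and a remainder $Z_i(x)$ by
\begin{gather*}
(x_i^*+J_ip)\cdot x=\rho_i(x)-\ip p{Y_i(x)}\quad\text{for all }p\in\C,\\
x=r_i^*+\rho_i(x)\one+B_iJ_{-i}Y_i(x)+Z_i(x).
\end{gather*}
By \eqref{eq:id}, at $x=R_i(x^*+(J_1p_1,J_2p_2))$ we have
\begin{equation}\label{eq:coord}
\rho_i=\ip{p_1}{p_2},\qquad Y_i=p_{-i},\qquad Z_i=0 .
\end{equation}

\paragraph{The reference path.} Denote the phase by $s$. Take
\[
L=11,\qquad p(s)=Ke^{\iota s}/s,\qquad \hat q_i(s)=x_i^*+J_ip(s).
\]
At $\xi_i(s)$ we have $Z_i=0$, and integration by parts shows that $\rho_i$ and $Y_i$ equal
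\[
\rho(s)=\overline{|p|^2}(s)=\frac{11K^2}{9s^2}+O(s^{-11}),\qquad
Y(s)=\bar p(s)=\frac Lsp(s)\big(-\iota+O(1/s)\big).
\]
Here the bar is the average of Appendix A.1. Since $|Y|/\rho\to9/K$, we can fix $K$ so large that, for large $s$, the coordinates of $\xi_i(s)$ on $S_i$ are within $\rho(s)/10$ of $\rho(s)$. Put
\[
h(s)=\rho(s)-\ip{p(s)}{Y(s)}=\frac{11K^2}{9s^2}+O(s^{-4}),\qquad
\Phi_i(\sigma,x)=\hat q_i(\sigma)\cdot x-h(\sigma).
\]
Then $\Phi_i(\sigma,\xi_i(\sigma))=0$. For $|s-\sigma|\le5$, equation \eqref{eq:ref} gives
\[
\frac{\partial}{\partial s}\Phi_i(\sigma,\xi_i(s))=LK^2\sigma^{-3}\Big(1-\cos(s-\sigma)-\frac{11}9+O(1/\sigma)\Big).
\]
Hence, for $|u|\le5$,
\[
\Phi_i(\sigma,\xi_i(\sigma+u))=-LK^2\sigma^{-3}\,u\,\Big(\frac29+\frac{\sin u}u+O(1/\sigma)\Big).
\]
The last factor is bounded below by a positive constant for large $\sigma$, because $\sin u/u\ge-0.218>-2/9$. For $s\ge\sigma+5$,
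\[
\Phi_i(\sigma,\xi_i(s))\le\rho(s)-h(\sigma)+|p(\sigma)||Y(s)|\le LK^2\sigma^{-3}\Big(-\frac{10}9+1+O(1/\sigma)\Big).
\]
Consequently there is $\sigma_0$ such that, for $x=\xi_i(s)$ and $s\ge\sigma_0$,
\begin{equation}\label{eq:sign}
\begin{aligned}
\Phi_i(\sigma,x)&\le-c\sigma^{-3}\min(s-\sigma,1)&&(\sigma_0\le\sigma\le s),\\
\Phi_i(\sigma,x)&\ge cs^{-3}(\sigma-s)&&(s\le\sigma\le s+1).
\end{aligned}
\end{equation}
Define $P_i$ by Lemma \ref{lem:pot} on the half-line $\sigma\ge\sigma_0$, with
\[
q^\sigma=\hat q_i(\sigma),\qquad h_\sigma=h(\sigma),\qquad F_\sigma(r)=e^{-\sigma^7}\max(r-h(\sigma),0)^3 .
\]

\paragraph{Play near the reference path.} Describe $X_i$ by a phase $s_i$, a number $w_i\in\C$ and the remainder $Z_i$, where
\[
\Phi_i(s_i,X_i)=0,\qquad W_i:=Y_i(X_i)-Y(s_i)=\frac L{s_i}p(s_i)w_i .
\]
Equation \eqref{eq:ref} gives $h'+\ip{p'}Y=-Lh/s$. Therefore
\begin{gather*}
\partial_\sigma\Phi_i(s_i,X_i)=\frac L{s_i}h(s_i)(1-\gamma_i),\\
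\gamma_i:=\frac{\ip{p'(s_i)}{p(s_i)w_i}}{h(s_i)}=\frac9{11}\Big(\operatorname{Im}w_i-\frac{\operatorname{Re}w_i}{s_i}\Big)+O(|w_i|/s_i^2).
\end{gather*}
By the implicit function theorem, these coordinates are defined near each late point of the reference path, and they can be continued along $X(t)$ while the $w_i$ are small.

Put $s=s_1$, $d=s_2-s_1$ and $\mathbf v=(w_1,w_2,d)$. We study the motion, for large $s$, as long as
\begin{equation}\label{eq:region}
\|\mathbf v\|\le Cs^{-1.2},\qquad\|Z_i\|\le s^{-3},\qquad t\ge s^L .
\end{equation}
In this region $X_i=\xi_i(s_i)+O(s^{-3})$, and
\[
\Phi_i(\sigma,X_i)=\Phi_i(\sigma,\xi_i(s_i))+\ip{p(s_i)-p(\sigma)}{W_i}.
\]
For $\sigma\le s_i+1$, the last term is $O(\sigma^{-1}s^{-3.2}\min(|s_i-\sigma|,1))$. So \eqref{eq:sign} holds for $X_i$ and $s_i$, with a smaller $c$.

By \eqref{eq:noise}, the actual regret vector $x$ is within $O(s^{-5.39})$ of $X_i$, and it is balanced. With $\delta=s^{-2.3}$ we get $\Phi_i(\sigma,x)<0$ for $\sigma\le s_i-\delta$, and $\Phi_i(\sigma,x)\ge s^{-6}$ on $[s_i+\delta,s_i+2\delta]$. In \eqref{eq:grad} this interval has weight at least $s^{-15}\exp(-(s_i+2\delta)^7)$. The half-line beyond $s_i+3\delta$ has weight $O(\exp(-(s_i+3\delta)^7))$, and $E(x_j)\le\exp(-cs^{20})$. Thus all but a fraction $O(e^{-s})$ of the weight lies on $|\sigma-s_i|\le3\delta$, and the action played is
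\begin{equation}\label{eq:action}
q_i=x_i^*+J_i\big(p(s_i)+O(s^{-3.3})\big)+O(e^{-s}).
\end{equation}

\paragraph{Stability.} Let a dot denote $d/d\log t$. By \eqref{eq:ode}, \eqref{eq:coord} and \eqref{eq:action},
\[
\dot Y_i=p(s_{-i})-Y_i+O(s^{-3.3}),\qquad
\dot\rho_i-\ip{p(s_i)}{\dot Y_i}=-h(s_i)+O(s^{-4.3}).
\]
Differentiating the definitions of $s_i$ and $W_i$ now gives
\begin{align}
\dot s_i&=\frac{s_i}L\cdot\frac{1+O(s^{-2.3})}{1-\gamma_i},\label{eq:clock}\\
\dot W_i&=p(s_{-i})-p(s_i)-W_i-\frac{\gamma_i}{1-\gamma_i}\big(p(s_i)-Y(s_i)\big)+O(s^{-3.3}).\notag
\end{align}
Take $s$ as the independent variable. We have $p'/p=\iota-1/s$, $(p/s)'/(p/s)=\iota-2/s$ and $1-Y/p=1+11\iota/s+O(s^{-2})$. Up to errors $O(\|\mathbf v\|^2+\|\mathbf v\|s^{-2}+s^{-2.3})=O(s^{-2.3})$, we obtain
\begin{align*}
w_i'&=-\Big(\iota+\frac9s\Big)w_i+\Big(\iota-\frac1s\Big)(s_{-i}-s_i)-\Big(1+\frac{11\iota}s\Big)\gamma_i,\\
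d'&=\frac ds+\gamma_2-\gamma_1 .
\end{align*}
Write $w_1\pm w_2=\alpha_\pm+\iota\omega_\pm$, and put
\[
\zeta=9\alpha_-+2d,\qquad\chi=\alpha_--2d,\qquad\omega=\omega_--\frac{13\zeta}{20s}.
\]
Again up to $O(s^{-2.3})$, the system separates into three blocks:
\begin{align*}
\alpha_+'&=\frac2{11}\omega_+-\frac{90}{11s}\alpha_+,&\omega_+'&=-\alpha_+-\frac{18}s\omega_+,\\
\chi'&=\frac{20}{11}\omega+\frac9{11s}\chi,&\omega'&=-\chi-\frac{18}s\omega,\\
\zeta'&=-\frac8s\zeta .
\end{align*}
For a block $x'=ky+ax/s$, $y'=-x+by/s$ with $k>0$, the form $x^2+ky^2+(a-b)xy/s$ has derivative
\[
\frac{a+b}s(x^2+ky^2)+O\big((x^2+y^2)/s^2\big).
\]
In both planar blocks $a+b<-17$. Let $Q$ be the sum of their two forms and of $\zeta^2$. For large $s$, $Q$ is comparable to $\|\mathbf v\|^2$, with absolute constants, and
\[
Q'\le-\frac{15}sQ+Cs^{-2.3}\sqrt Q .
\]
When $Q=s^{-2.4}$, the right side is $-15s^{-3.4}+Cs^{-3.5}$, which is less than $(s^{-2.4})'$ for large $s$. So the inequality $Q<s^{-2.4}$ is preserved, and with it the first condition of \eqref{eq:region}.

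Next, $\dot Z_i=-Z_i+O(e^{-s})$, and $d\log t/ds=(L/s)(1+O(s^{-1.2}))$ by \eqref{eq:clock}. The second condition is therefore preserved too. If play starts at phase $s_0$, then $t/t_0$ is comparable to $(s/s_0)^L$. This preserves the third condition when $t_0$ is large.

Finally, take $s_0$ large, $z^0=\hat z(s_0)$, and $U$ a small enough neighborhood of $z^0$. If $z(t_0)\in U$ and $t_0$ is large, then \eqref{eq:region} holds forever and $s\asymp t^{1/11}$. By \eqref{eq:action}, $\|q-x^*\|=O(1/s)$, and $R_{i,\max}\asymp s^{-2}$. This is \eqref{eq:goal} with $\beta=2/11$.\qed

\end{document}
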